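# Optimal ranking from position-biased Bernoulli tests via Thompson sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling in the position-based model, where a click is a Bernoulli test of an item's quality damped by a known position bias. Lagrée, Vernade and Cappé (2016) conjectured that it is asymptotically optimal. We compute its exact asymptotic regret and show that the conjecture fails whenever two positions have different biases. We then give a modification that attains their lower bound while storing three numbers per item. Both algorithms also satisfy a square-root worst-case bound that does not depend on the smallest bias. The three-number storage comes from the context-averaged Beta mixture of Rolland et al. (2019), which we prove to be reliable even when the contexts are chosen adaptively.

## 1. Introduction

A basic task in search, advertising and recommendation is to learn from clicks which items to display, and in which order. Users pay less attention to lower positions, so a missing click may mean that the item was disliked or that it was never seen. The position-based model (PBM) is a standard description of this effect (Craswell et al., 2008).

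A natural method is Thompson sampling (PBM-TS), which draws the quality of each item from its posterior and sorts the draws. Lagrée et al. (2016) proved a regret lower bound for the PBM, conjectured from experiments that PBM-TS attains it, and left its analysis open. To our knowledge, no frequentist regret bound for PBM-TS has been proved since. The obstacle is that the posterior is not a Beta distribution, and its shape depends on positions that were themselves chosen from the data.

Rolland et al. (2019) met the same posterior in a regression problem, where known contexts act affinely on the success probability of Bernoulli tests. They wrote it as a mixture of Beta distributions, and showed that replacing all contexts by their average gives a cheaper posterior with the same convergence rate. Their analysis concerns mean squared error, with contexts that do not depend on the outcomes.

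We treat the position of an item as such a context. We prove guarantees for the exact and the averaged posteriors under adaptive contexts, and use those for the exact posterior to settle the conjecture.

### 1.1 Basic model and the challenge

There are $K$ items with unknown qualities $\theta_k\in(0,1)$, labelled so that $\theta_1\ge\dots\ge\theta_K$. There are $L<K$ positions with known biases $1\ge\kappa_1\ge\dots\ge\kappa_L>0$. In round $t$ the learner displays a list $a_t$ of $L$ distinct items. Position $l$ is clicked with probability $\kappa_l\theta_{a_t(l)}$, independently of the other positions. The value of a list, the optimal value and the regret are

$$r(a)=\sum_{l\le L}\kappa_l\theta_{a(l)},\qquad r^*=r(1,\dots,L),\qquad R_T=\sum_{t\le T}\big(r^*-r(a_t)\big).$$

The exact asymptotic constants use the following assumption.

**Assumption 1.** $\theta_1>\dots>\theta_L>\theta_{L+1}$.

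For $k>L$, let $a^{k,l}=(1,\dots,l-1,k,l,\dots,L-1)$ be the list that tests item $k$ at position $l$. Its gap and its price per unit of information are

$$\Delta_{k,l}=\kappa_l(\theta_L-\theta_k)+\sum_{j=l}^{L-1}(\kappa_j-\kappa_{j+1})(\theta_j-\theta_L),\qquad c_{k,l}=\frac{\Delta_{k,l}}{\mathrm{kl}(\kappa_l\theta_k,\kappa_l\theta_L)},\tag{1}$$

where $\mathrm{kl}$ is the Bernoulli relative entropy.

Call an algorithm *uniformly efficient* if $\mathbb E R_T=o(T^\alpha)$ for all $\theta$ and all $\alpha>0$. Lagrée et al. (2016, Theorem 6) proved, for distinct qualities and distinct biases, that every such algorithm satisfies

$$\liminf_{T\to\infty}\frac{\mathbb E R_T}{\log T}\ \ge\ C^*(\theta):=\sum_{k>L}\min_{l\le L}c_{k,l}.\tag{2}$$

An optimal algorithm must therefore test each item the right number of times and at the right position.

### 1.2 Our contributions

1. We bound the posterior tails and odds under arbitrary adaptive contexts, for both the exact and the averaged posterior (Theorem 1).
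2. We show that the regret of PBM-TS is asymptotic to $\sum_{k>L}c_{k,L}\log T$. This **disproves the conjecture** and identifies the instances on which it holds (Theorem 2 and Corollary 1).
3. We give a variant that **attains the lower bound** (2) using only sampling, sorting and a comparison of $L$ numbers (Theorem 3).
4. We prove a worst-case bound with leading term $19\sqrt{Kr^*T\log(3T)}$ for both algorithms (Theorem 4).

**Roadmap.** Section 3 treats inference for one item, first exactly and then with averaged contexts. Section 4 turns to ranking, and Section 5 evaluates the constants on examples. Proofs are in Appendix A. Appendix B shows that the usual Beta approximation, unlike context averaging, can have nearly linear regret.

## 2. Related Work

**Bandits in the PBM.** The PBM-PIE algorithm of Lagrée et al. (2016) explores at the last position, so it matches (2) only when that position is the cheapest. General methods for structured bandits reach bounds of this kind by solving an allocation problem over all actions (Graves & Lai, 1997; Combes et al., 2017; Dong & Ma, 2023). Here there are $K!/(K-L)!$ actions. Theorem 3 shows that no such optimization is needed, and that optimality is compatible with a worst-case guarantee.

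For unknown biases, Komiyama et al. (2017) give an optimal algorithm based on non-convex optimization, and Lattimore et al. (2018) obtain regret $O(\sqrt{L^3KT\log T})$. Yasuda et al. (2026) study a model in which the browsing depth is observed, so that missing clicks are unambiguous.

**Thompson sampling.** Without position bias, Thompson sampling is asymptotically optimal for one play (Agrawal & Goyal, 2013) and for several (Komiyama et al., 2015). Wang & Chen (2018) treat matroids. These analyses rely on Beta conjugacy, while that of Gopalan et al. (2014) requires a finitely supported prior. For biased positions, Komiyama et al. (2015) propose a Beta approximation called BC-MP-TS. Ermis et al. (2020) and Gauthier et al. (2020) study other variants empirically.

**Borrowed techniques.** The two posteriors of Section 3 are those of Rolland et al. (2019), with successes and failures exchanged. The use of posterior odds in Lemma 3 is due to Agrawal & Goyal (2013). The arithmetic–geometric mean step in Lemma 2 goes back to Hoeffding (1963), and integrating likelihood ratios to Robbins (1970). Splitting the regret at the sampled value follows Abeille & Lazaric (2017). Almost-sure analyses of Thompson sampling appear in Kalkanli & Özgür (2020) and Fan & Glynn (2022).

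## 3. Inference for the adaptive setting

Fix one item of quality $\theta$. Its *exposure* $h_t$ in round $t$ is $\kappa_l$ if it is shown at position $l$, and $0$ if it is not shown. In this section, $h_t\in[0,1]$ may be any randomized function of the past. We then observe $Z_t\sim\mathrm{Bernoulli}(h_t\theta)$. The numbers of displays and clicks, and the total exposure, are

$$N_t=\sum_{s<t}\mathbf 1\{h_s>0\},\qquad S_t=\sum_{s<t}Z_s,\qquad H_t=\sum_{s<t}h_s .$$

### 3.1 Exact contexts: a Bayesian approach

Under a uniform prior, the posterior $\Pi_t$ has density on $(0,1)$ proportional to

$$f_t(u)=\prod_{s<t}u^{Z_s}(1-h_su)^{1-Z_s}.\tag{3}$$

Since $1-hu=(1-u)+(1-h)u$, this is a mixture of Beta distributions, which can gain a component with each missing click.

### 3.2 Compressing the posterior via context averaging

Let $\bar h_t=H_t/N_t$, with $\bar h_t=0$ if $N_t=0$. Treating every display as if it had exposure $\bar h_t$ gives the *averaged* posterior, with density proportional to

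$$f_t(u)=u^{S_t}(1-\bar h_tu)^{N_t-S_t}.\tag{4}$$

It is the mixture of the laws $\mathrm{Beta}(S_t+j+1,N_t-S_t-j+1)$, $0\le j\le N_t-S_t$, with weights proportional to $\binom{S_t+j}{j}(1-\bar h_t)^j$. To sample from it when $N_t\geq 1$, draw from $\mathrm{Beta}(S_t+1,N_t-S_t+1)$ truncated to $(0,\bar h_t)$ and divide by $\bar h_t$.

The function (4) is not the likelihood of the data, and $\bar h_t$ is correlated with $S_t$. Nevertheless, it enjoys the same guarantees as (3). Write $J_x=(x,1)$ if $x>\theta$, and $J_x=(0,x)$ if $x<\theta$.

**Theorem 1.** *Let $\Pi_t$ be given by (3) or by (4).*

*(a) Let $x\in(0,1)$ and let $v$ lie strictly between $\theta$ and $x$. There is a nonnegative supermartingale $W$ with $W_1=1$ such that, for all $t$,*

$$\Pi_t(J_x)\le W_t\exp\Big(-\frac{(x-v)(v-\theta)}{2v}H_t\Big)\,\Pi_t(J_v).$$

*In particular, taking $v=(x+\theta)/2$,*

$$\Pi_t(J_x)\le W_te^{-\rho(x)H_t},\qquad \rho(x)=\frac{(x-\theta)^2}{4(x+\theta)}.\tag{5}$$

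*(b) For $0<y<\theta$,*

$$\mathbb E\sum_{t\ge1}h_t\,\frac{\Pi_t((0,y))}{\Pi_t((y,1))}\le\frac{36\,\theta}{(\theta-y)^2}\log\frac3{\theta-y}.$$

**Remark 1.** Part (b) limits how long an underestimated item can be neglected. Both parts measure time in units of exposure, which is why $1/\kappa_L$ does not appear in Theorem 4.

## 4. Regret for the ranking setting

We now add an item index to the notation of Section 3, as in $\Pi_{k,t}$, $N_{k,t}$ and $\rho_k$.

### 4.1 Sorting the samples: Thompson sampling

> **Algorithm 1: PBM-TS, round $t$**
>
> **Input:** posteriors $\Pi_{k,t}$, given by (3) or by (4). **Output:** list $a_t$.
>
> 1. Draw $X_{k,t}\sim\Pi_{k,t}$ independently for $k=1,\dots,K$.
> 2. Let $b_t$ list the $L$ items with the largest samples, in decreasing order.
> 3. Display $a_t=b_t$.

The version using (3) is the algorithm of Lagrée et al. (2016).

**Theorem 2.** *Under Assumption 1, Algorithm 1 with either posterior satisfies*

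$$\frac{R_T}{\log T}\longrightarrow C^{\mathrm{TS}}(\theta):=\sum_{k>L}c_{k,L}=\sum_{k>L}\frac{\kappa_L(\theta_L-\theta_k)}{\mathrm{kl}(\kappa_L\theta_k,\kappa_L\theta_L)}$$

*almost surely and in mean.*

**Corollary 1.** *Under Assumption 1, $C^{\mathrm{TS}}=C^*$ if and only if $l=L$ minimizes $c_{k,l}$ for every $k>L$. If $\kappa_1>\kappa_L$, this fails on a nonempty open set of instances. If $1=\kappa_1>\kappa_L$, the ratio $C^{\mathrm{TS}}/C^*$ is unbounded. In all cases,*

$$\frac{C^{\mathrm{TS}}}{C^*}\le\frac{1-\kappa_L\theta_L}{1-\kappa_1\theta_L}.\tag{6}$$

**Remark 2.** When the sample of a poor item is large enough to enter the list, it is typically only just large enough. Thompson sampling therefore explores at the last position, even when information is cheaper elsewhere.

### 4.2 Reaching the lower bound via promotion

The remedy is to let the samples decide which item to test, and to choose its position separately. Call item $k$ *young* in round $t$ if $N_{k,t}<\log^2t$.

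> **Algorithm 2: Promoted Thompson Sampling, round $t$**
>
> **Input:** posteriors $\Pi_{k,t}$ and counts $(N_{k,t},S_{k,t},H_{k,t})$. **Output:** list $a_t$.
>
> 1. Form $b_t$ as in Algorithm 1, and let $k=b_t(L)$.
> 2. If $k$ is not young, or some item has never been shown, display $b_t$ and stop.
> 3. Compute $\hat\theta_j=S_{j,t}/H_{j,t}$ and sort these values as $\hat\theta_{(1)}\ge\dots\ge\hat\theta_{(K)}$. Unless $0<\hat\theta_k<\hat\theta_{(L)}<1$, display $b_t$ and stop.
> 4. Compute $\hat c_{k,l}$ from (1), with $\hat\theta_{(1)},\dots,\hat\theta_{(L)},\hat\theta_k$ in place of $\theta_1,\dots,\theta_L,\theta_k$.
> 5. Move $k$ to a position $l$ minimizing $\hat c_{k,l}-l\,N_{k,t}^{-1/4}$. Shift the items at positions $l,\dots,L-1$ down by one, and display the result.

**Theorem 3.** *With either posterior, Algorithm 2 is uniformly efficient. Under Assumption 1, it satisfies $R_T/\log T\to C^*(\theta)$ almost surely and in mean.*

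**Remark 3.** With (4), a round costs $K$ truncated Beta draws and $O(K\log K)$ further operations. Averaging loses nothing in the limit because each poor item is eventually tested almost only at one position. The penalty in Step 5 ensures this even when several positions are equally cheap.

### 4.3 Worst-case guarantees

**Theorem 4.** *For every $\theta\in(0,1)^K$ and $T\ge1$, both algorithms, with either posterior, satisfy*

$$\mathbb E R_T\le19\sqrt{K\,r^*\,T\log(3T)}+(4+r^*)\,K\,(1+\log^2T).$$

**Remark 4.** Here $r^*\le\sum_l\kappa_l\le L$ is the expected number of clicks on the best list, so the bound improves when clicks are rare. In terms of $K$, $L$ and $T$, the leading term matches the $\Omega(\sqrt{KLT})$ lower bound for unbiased positions (Lattimore et al., 2018) up to a factor of order $\sqrt{\log T}$.

## 5. Numerical examples

The table evaluates formula (1) and involves no simulation. Instance A is the synthetic example of Lagrée et al. (2016), with $\kappa=(0.9,0.6,0.3)$ and $\theta=(0.45,0.35,0.25,0.15,0.05)$. Instance B has $\kappa=(1,0.5)$ and $\theta=(0.91,0.9,0.5)$.

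| Instance | Item $k$ | $c_{k,1}$ | $c_{k,2}$ | $c_{k,3}$ |
|---|---|---|---|---|
| A | 4 | 6.90 | 5.59 | **4.00** |
| A | 5 | 2.13 | 1.88 | **1.59** |
| B | 3 | **0.79** | 2.33 | – |

On instance A the last position is the cheapest, so PBM-TS is optimal on the example that prompted the conjecture. By (6), it is also nearly optimal whenever click probabilities are small. On instance B, its asymptotic regret is almost three times that of Algorithm 2.

## 6. Conclusions

Thompson sampling in the PBM has logarithmic regret on every instance and square-root regret in the worst case. It is not asymptotically optimal in general, because it explores at the last position. Moving a single item repairs this, and the context-averaged posterior suffices for all of these guarantees.

**Discussion and future work.** Our exact constants assume that the best $L+1$ qualities are distinct, and all our results assume known biases. The joint posterior of qualities and biases does not factor over items, so the case of unknown biases needs a different argument.

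## References

- Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. *AISTATS*, 2017.
- Agrawal, S. and Goyal, N. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
- Combes, R., Magureanu, S. and Proutière, A. Minimal exploration in structured stochastic bandits. *NIPS*, 2017.
- Craswell, N., Zoeter, O., Taylor, M. and Ramsey, B. An experimental comparison of click position-bias models. *WSDM*, 2008.
- Dong, K. and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.
- Ermis, B., Ernst, P., Stein, Y. and Zappella, G. Learning to rank in the position based model with bandit feedback. *CIKM*, 2020.
- Fan, L. and Glynn, P. W. The typical behavior of bandit algorithms. arXiv preprint, 2022.
- Gauthier, C.-S., Gaudel, R. and Fromont, E. Position-based multiple-play bandits with Thompson sampling. arXiv:2009.13181, 2020.
- Gopalan, A., Mannor, S. and Mansour, Y. Thompson sampling for complex online problems. *ICML*, 2014.
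- Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Honda, J. and Takemura, A. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.
- Kalkanli, C. and Özgür, A. Asymptotic convergence of Thompson sampling. arXiv:2011.03917, 2020.
- Komiyama, J., Honda, J. and Nakagawa, H. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. *ICML*, 2015.
- Komiyama, J., Honda, J. and Takeda, A. Position-based multiple-play bandit problem with unknown position bias. *NIPS*, 2017.
- Lagrée, P., Vernade, C. and Cappé, O. Multiple-play bandits in the position-based model. *NIPS*, 2016. arXiv:1606.02448.
- Lattimore, T., Kveton, B., Li, S. and Szepesvári, C. TopRank: a practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
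- Robbins, H. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.
- Rolland, P., Kavis, A., Immer, A., Singla, A. and Cevher, V. Efficient learning of smooth probability functions from Bernoulli tests with guarantees. *ICML*, 2019. arXiv:1812.04428.
- Wang, S. and Chen, W. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018.
- Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.
- Yasuda, T., Nakamura, A. and Nguyen, D. H. Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220, 2026.

## A. Proofs

Let $\mathcal F_t$ be the history before round $t$, and write $\mathbb P_t=\mathbb P(\cdot\mid\mathcal F_t)$.

### A.1 Proof of the inference guarantees

**Lemma 1.** *Let $\Pi$ have density proportional to a positive log-concave function $f$ on $(0,1)$. If $v<x$, then*

$$\Pi((x,1))\le\min\{1,f(x)/f(v)\}\,\Pi((v,1)).$$

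*If $x<v$, the same holds with the intervals $(0,x)$ and $(0,v)$.*

*Proof.* For $v<x$ and $0\le s<1-x$, concavity of $\log f$ gives $f(x+s)\le f(v+s)f(x)/f(v)$. Integrate over $s$. The bound with factor $1$ is trivial, and the second case follows by reflection. ∎

Both (3) and (4) are positive and log-concave. For $v\in(0,1)$ and $0<z<1/v$, define

$$M_t(z,v)=\frac{f_t(zv)}{f_t(v)}\ \text{ in case (3)},\qquad M_t(z,v)=\prod_{s<t}\frac{z^{Z_s}}{1+h_sv(z-1)}\ \text{ in case (4)}.$$

**Lemma 2.** *The following hold in both cases.*

*(i) If $g:=(z-1)(v-\theta)/2>0$, then $M_t(z,v)e^{gH_t}$ is a supermartingale starting at $1$, and $\mathbb E\sum_th_tM_t(z,v)\le1/g$.*

*(ii) For $x\in(0,1)$, we have $\min\{1,f_t(x)/f_t(v)\}\le M_t(x/v,v)$.*

*(iii) For $0<y<v$,*

$$\int_0^y\frac{f_t(u)}{f_t(v)}\,du\le\int_0^{y/v}\frac{v\,M_t(z,v)}{1-v+vz}\,dz.$$

*Proof.* (i) Averaging over $Z_t\sim\mathrm{Bernoulli}(h_t\theta)$ gives

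$$\mathbb E[M_{t+1}\mid\mathcal F_t,h_t]=M_t\Big(1-\frac{h_t(z-1)(v-\theta)}{D_t}\Big),$$

where $D_t=1-h_tv$ in case (3) and $D_t=1+h_tv(z-1)$ in case (4). In both cases $0<D_t\le2$, so the right side is at most $(1-gh_t)M_t$. The first claim follows from $(1-gh)e^{gh}\le1$. The second follows by summing $g\,\mathbb E[h_tM_t]\le\mathbb EM_t-\mathbb EM_{t+1}$.

In case (3), part (ii) is immediate, and part (iii) follows from the substitution $u=zv$ and the bound $1-v+vz\le1$.

In case (4), drop the index $t$ and put $q=\bar hv$. For $z>0$ and $u\in(0,1)$, define

$$\mu(z)=\frac{z^S}{(1-q+qz)^N},\qquad \zeta(u)=\frac uv\cdot\frac{1-\bar hv}{1-\bar hu}.$$

The arithmetic–geometric mean inequality, applied to the denominators of the $N$ displays, gives $\mu(z)\le M(z,v)$ for $z<1/v$. Moreover $1-q+q\zeta(u)=(1-\bar hv)/(1-\bar hu)$, and hence

$$f(u)/f(v)=\mu(\zeta(u)).$$

(ii) The function $\lambda\mapsto\log\mu(e^\lambda)$ is concave, $\mu(1)=1$, and $x/v$ lies between $1$ and $\zeta(x)$. Therefore $\mu(x/v)\ge\min\{1,\mu(\zeta(x))\}$.

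(iii) Substitute $z=\zeta(u)$, that is, $u=zv/(1-q+qz)$. We have $\zeta(y)\le y/v<1$. Since $q\le v$, for $z\le1$,

$$\frac{du}{dz}=\frac{v(1-q)}{(1-q+qz)^2}\le\frac v{1-q+qz}\le\frac v{1-v+vz}.$$

Together with $\mu\le M$, this proves the claim. ∎

**Proof of Theorem 1.** For (a), combine Lemma 1 with parts (i) and (ii) of Lemma 2, taking $z=x/v$ and $W_t=M_t(z,v)e^{gH_t}$.

For (b), let $\delta=(\theta-y)/3$ and $I=[y+\delta,y+2\delta]$. The Cauchy–Schwarz inequality gives $(\int_If_t)^{-1}\le\delta^{-2}\int_I1/f_t$. Therefore

$$\frac{\Pi_t((0,y))}{\Pi_t((y,1))}\le\frac1{\delta^2}\int_I\int_0^y\frac{f_t(u)}{f_t(v)}\,du\,dv .$$

By parts (iii) and (i) of Lemma 2 and Tonelli's theorem, the expectation in (b) is at most

$$\frac1{\delta^2}\int_I\frac{2v}{\theta-v}\int_0^{y/v}\frac{dz}{(1-v+vz)(1-z)}\,dv=\frac1{\delta^2}\int_I\frac{2v}{\theta-v}\log\frac{v(1-v+y)}{(1-v)(v-y)}\,dv .$$

On $I$ we have $v\le\theta$, and each of $\theta-v$, $1-v$ and $v-y$ is at least $\delta$. The expression is thus at most $4\theta\delta^{-2}\log(1/\delta)$, which is the stated bound. ∎

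### A.2 Bounds on low and high samples

From now on we treat both algorithms and both posteriors together. For Algorithm 1, we declare that no item is ever young. The lists $a_t$ and $b_t$ always contain the same items, and $\kappa_LN_{k,t}\le H_{k,t}\le N_{k,t}$. Set $\kappa_l=0$ for $l>L$, and let

$$n_{i,t}(y)=\#\{j\ne i:X_{j,t}>y\}.$$

**Lemma 3.** *Let $0<y<\theta_i$. Let $G_t\ge0$ be a function of $\mathcal F_t$ and $(X_{j,t})_{j\ne i}$ such that $h_{i,t}\ge G_t$ whenever $X_{i,t}>y$. Then*

$$\mathbb E\sum_{t\ge1}G_t\mathbf 1\{X_{i,t}\le y\}\le\frac{36\,\theta_i}{(\theta_i-y)^2}\log\frac3{\theta_i-y}.$$

*Proof.* Let $O_t=\Pi_{i,t}((0,y))/\Pi_{i,t}((y,1))$. Given $\mathcal F_t$, the variables $G_t$ and $X_{i,t}$ are independent. Hence

$$\mathbb E[G_t\mathbf 1\{X_{i,t}\le y\}]=\mathbb E[O_tG_t\mathbf 1\{X_{i,t}>y\}]\le\mathbb E[O_th_{i,t}].$$

Now apply Theorem 1(b). ∎

Taking $G_t=\kappa_L\mathbf 1\{n_{i,t}(y)<L\}$ gives

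$$\mathbb E\,\#\{t\ge1:X_{i,t}\le y,\ n_{i,t}(y)<L\}<\infty\qquad(0<y<\theta_i).\tag{7}$$

**Lemma 4.** *For $\theta_k<x<1$ and $T\geq1$, there is a variable $V\ge0$ with $\mathbb EV\le1$ such that*

$$\sum_{t\le T}h_{k,t}\mathbf 1\{X_{k,t}>x\}\le\frac{\log T}{\rho_k(x)}+1+V.$$

*Proof.* The rounds with $\rho_k(x)H_{k,t}\le\log T$ have total exposure at most $1+\log T/\rho_k(x)$. Let $V$ count the other rounds $t\le T$ in which $X_{k,t}>x$. By (5), $\mathbb EV\le\sum_{t\le T}\mathbb EW_t/T\le1$. ∎

### A.3 Proof of the asymptotic regret

We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, §12.15). For events $A_t\in\mathcal F_{t+1}$, it states that almost surely:

- if $\sum_t\mathbb P_t(A_t)<\infty$, then finitely many $A_t$ occur;
- otherwise, $\sum_{s\le t}\mathbf 1_{A_s}\sim\sum_{s\le t}\mathbb P_s(A_s)$.

We also use that nonnegative supermartingales are almost surely bounded.

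**Proof of Theorems 2 and 3.** For $k>L$, let $l_k=L$ for Algorithm 1, and let $l_k$ be the largest minimizer of $l\mapsto c_{k,l}$ for Algorithm 2. We show that $R_T/\log T\to\sum_{k>L}c_{k,l_k}$.

Steps 1–5 use Assumption 1 and hold almost surely, with constants that may depend on the sample path. Thresholds are taken rational, so only countably many null sets are discarded.

*Step 1: the best items are learned.* Fix $y\in(\theta_{L+1},\theta_L)$. If fewer than $L$ samples exceed $y$, then some $i\le L$ has $X_{i,t}\le y$ and $n_{i,t}(y)<L$. By (7), this happens finitely often. For $k>L$, the event $\{X_{k,t}>y,\ \rho_k(y)H_{k,t}>2\log t\}$ has probability at most $t^{-2}$ by (5), so it also occurs finitely often.

Thus, for large $t$, item $k>L$ is shown only if $\rho_k(y)H_{k,t}\le2\log t$. It follows that

$$N_{k,t}=O(\log t)\quad(k>L),\qquad N_{i,t}=t-O(\log t)\quad(i\le L).$$

By (5), for $i\le L$ and $\eta>0$, the probability $\mathbb P_t(|X_{i,t}-\theta_i|>\eta)$ decays exponentially in $t$. Lévy's lemma gives $X_{i,t}\to\theta_i$.

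*Step 2: every item is shown infinitely often.* Write $p_{k,t}(x)=\Pi_{k,t}((x,1))$ and $\pi_{k,t}=\mathbb P_t(k\text{ is shown})$. Fix $x\in(\theta_1,1)$. For each $j$, either $N_{j,t}\to\infty$ and $p_{j,t}(x)\to0$ by (5), or $p_{j,t}(x)$ is eventually a constant in $(0,1)$. If $N_{k,t}$ were bounded, then

$$\pi_{k,t}\ge p_{k,t}(x)\prod_{j\ne k}(1-p_{j,t}(x))$$

would be bounded away from zero, contradicting Lévy's lemma. So $N_{k,t}\to\infty$, and $\Pi_{k,t}$ concentrates at $\theta_k$, for every $k$.

Indexed by the successive displays of item $j$, the process $S_j-\theta_jH_j$ is a martingale with increments bounded by $1$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give

$$S_{j,t}/H_{j,t}=\theta_j+O(N_{j,t}^{-1/3}).\tag{8}$$

Now fix $k>L$ and $\theta_{L+1}<x^-<\theta_L<x^+<1$. Item $k$ is shown if $X_{k,t}>x^+$ and all other items $j\ge L$ have samples at most $x^+$. Conversely, if it is shown, it beats some $i\le L$, so either $X_{k,t}>x^-$ or $X_{i,t}\le x^-$. Hence, for some $\beta>0$ and all large $t$,

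$$\tfrac12p_{k,t}(x^+)\le\pi_{k,t}\le p_{k,t}(x^-)+e^{-\beta t}.\tag{9}$$

*Step 3: all but $o(N_{k,t})$ displays of $k$ use the list $a^{k,l_k}$.* This is trivial if $L=1$. Otherwise, choose $\theta_L<x^+<x<\theta_{L-1}$. Theorem 1(a) with $v=x^+$ gives $p_{k,t}(x)=o(p_{k,t}(x^+))$, which is $o(\pi_{k,t})$ by (9). Applying Lévy's lemma to both sequences,

$$\#\{s<t:X_{k,s}>x\}=o(N_{k,t}).$$

By Step 1, $X_{1,s}>\dots>X_{L-1,s}>x$ for large $s$. If $k$ is shown in such a round and $X_{k,s}\le x$, then $b_s=(1,\dots,L-1,k)$. This proves the claim for Algorithm 1.

For Algorithm 2, item $k$ is eventually always young, and by (8) these rounds eventually reach the promotion step. The function $c_{k,l}$ is smooth near $\theta$, and eventually $N_{i,s}\ge N_{k,s}$ for all $i\le L$. So (8) gives $\hat c_{k,l}=c_{k,l}+O(N_{k,s}^{-1/3})$. The penalty scale $N_{k,s}^{-1/4}$ tends to zero and dominates this error. The chosen position is therefore eventually $l_k$.

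*Step 4: the probability of a display.* Let $\kappa=\kappa_{l_k}$ and $I(u)=\mathrm{kl}(\kappa\theta_k,\kappa u)$. By Step 3, all but $o(N_{k,t})$ displays of $k$ have exposure $\kappa$. Hence $\bar h_{k,t}\to\kappa$, and $S_{k,t}/N_{k,t}\to\kappa\theta_k$ by (8). For both (3) and (4), it follows that

$$\frac1{N_{k,t}}\log\frac{f_{k,t}(u)}{f_{k,t}(\theta_k)}\longrightarrow-I(u)$$

uniformly on compact subsets of $(0,1)$.

Let $\theta_k<x<x+\eta<1$. Lemma 1 with $v=\theta_k$ gives $p_{k,t}(x)\le e^{-N_{k,t}(I(x)+o(1))}$. For the reverse bound, let $B\subset(0,1)$ be a compact neighbourhood of $\theta_k$. Eventually $\Pi_{k,t}(B)\ge\frac12$. Since $I$ is nonnegative, and increasing on $(\theta_k,1)$,

$$p_{k,t}(x)\ge\frac{\int_x^{x+\eta}f_{k,t}}{2\int_Bf_{k,t}}\ge e^{-N_{k,t}(I(x+\eta)+o(1))}.$$

Letting $\eta\downarrow0$ shows that $-\log p_{k,t}(x)/N_{k,t}\to I(x)$. Insert this in (9), recall that $N_{k,t}=O(\log t)$, and let $x^\pm\to\theta_L$. We obtain

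$$-\frac{\log\pi_{k,t}}{N_{k,t}}\longrightarrow d_k:=\mathrm{kl}(\kappa_{l_k}\theta_k,\kappa_{l_k}\theta_L).\tag{10}$$

*Step 5: counting the displays.* Fix $\eta\in(0,1)$. By (10), for large $t$ the event $\{k\text{ is shown},\ d_kN_{k,t}>(1+\eta)\log t\}$ has conditional probability at most $t^{-1-\eta/2}$. It thus occurs finitely often, and $\limsup d_kN_{k,t}/\log t\le1+\eta$.

Also by (10), there is an $s_0$ such that $\pi_{k,s}\ge e^{-(1+\eta)d_kN_{k,s}}$ for $s\ge s_0$. Suppose that $d_kN_{k,t}\le(1-\eta)\log t$ for infinitely many $t$. For these $t$,

$$\sum_{s<t}\pi_{k,s}\ge(t-s_0)\,t^{-(1-\eta^2)}.$$

This contradicts $\sum_{s<t}\pi_{k,s}\sim N_{k,t}=O(\log t)$. Hence $N_{k,t}\sim\log t/d_k$.

In a late round that shows no item $k>L$, Step 1 gives $b_t=(1,\dots,L)$ and item $L$ is not young, so there is no regret. Together with Step 3, this yields

$$R_T/\log T\to\sum_{k>L}\Delta_{k,l_k}/d_k=\sum_{k>L}c_{k,l_k}\quad\text{almost surely}.$$

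*Step 6: convergence in mean.* First let $\theta$ be arbitrary. Let $Y$ contain one point between each pair of consecutive distinct qualities. Let $U_T$ count the rounds $t\le T$ in which $\theta_{b_t(l)}<\theta_l$ for some $l$.

In such a round, choose $y\in Y$ with $\theta_{b_t(l)}<y<\theta_l$. If the sample of $b_t(l)$ exceeds $y$, the round contributes at least $\kappa_L$ to one of the sums in Lemma 4. Otherwise fewer than $l$ samples exceed $y$, and the round is counted in (7) for some $i\le l$. Summing over items and over $Y$,

$$U_T\le C\log T+V_T,\qquad V_T\ge0,\qquad\sup_T\mathbb EV_T<\infty,$$

with $C$ deterministic. At most $K(1+\log^2T)$ rounds show a young item, so $R_T\le LU_T+LK(1+\log^2T)$. This proves uniform efficiency. For Algorithm 1 we simply have $R_T\le LU_T$.

Under Assumption 1, $U_T$ counts the rounds with $b_t\ne(1,\dots,L)$. If $t\le T$ and $b_t=(1,\dots,L)\ne a_t$, then item $L$ is young, so

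$$t-1-U_T\le N_{L,t}<\log^2t\le2t/3 .$$

There are thus at most $3(U_T+1)$ such rounds. Hence $R_T\le L(4U_T+3)\le C'\log T+V'_T$, where $V'_T\ge0$ has bounded mean and $C'$ may be taken larger than the almost-sure limit. The variable $\min\{R_T/\log T,C'\}$ converges in mean by bounded convergence. The remainder has mean at most $\mathbb EV'_T/\log T\to0$. ∎

**Proof of Corollary 1.** The first claim follows by comparing the two sums term by term. For the others, we use

$$\frac{\mathrm{kl}(\kappa\theta_k,\kappa\theta_L)}{\kappa}=\int_{\theta_k}^{\theta_L}\frac{u-\theta_k}{u(1-\kappa u)}\,du,\qquad\frac{\Delta_{k,l}}{\kappa_l}\ge\theta_L-\theta_k=\frac{\Delta_{k,L}}{\kappa_L}.$$

For $u\le\theta_L$, the ratio $(1-\kappa_Lu)/(1-\kappa_lu)$ is at most the right side of (6), which proves (6).

The integral is strictly increasing in $\kappa$, and $\Delta_{k,1}/\kappa_1\to\theta_L-\theta_k$ as $\theta_1\downarrow\theta_L$. If $\kappa_1>\kappa_L$, it follows that $c_{k,1}<c_{k,L}$ when $\theta_1$ is close enough to $\theta_L$. This strict inequality is an open condition.

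Finally, let $1=\kappa_1>\kappa_L$, and let $\theta_L\uparrow1$ with the $\theta_k$, $k>L$, fixed. Every $c_{k,1}$ tends to $0$, while every $c_{k,L}$ has a positive limit. ∎

### A.4 Proof of the worst-case bound

**Proof of Theorem 4.** Call a round *plain* if it shows no young item. The other rounds cost at most $r^*K(1+\log^2T)$ in total.

Fix $\varepsilon>0$. Put $\delta_k=\varepsilon\theta_k+1/T$ and $\theta_k^-=\max\{\theta_k-\delta_k,0\}$. Every list $a$ satisfies $\sum_l\kappa_l\delta_{a(l)}\le\varepsilon r^*+L/T$. In a plain round $a_t=b_t$, so

$$r^*-r(a_t)\le2\Big(\varepsilon r^*+\frac LT\Big)+P_t+Q_t,$$

where

$$P_t=\sum_{l\le L}\kappa_l\big(\theta_l^--X_{b_t(l),t}\big),\qquad Q_t=\sum_kh_{k,t}\,(X_{k,t}-\theta_k-\delta_k)_+ .$$

*Low samples.* Let $m(y)=\#\{i\le L:\theta_i^->y\}$ and $n(y)=\#\{j:X_{j,t}>y\}$. Since the biases are nonincreasing,

$$P_t\le\int_0^1\Big(\sum_{l\le m(y)}\kappa_l-\sum_{l\le n(y)}\kappa_l\Big)dy\le\int_0^1\big(m(y)-n(y)\big)_+\,\kappa_{n(y)+1}\,dy .$$

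At least $m(y)-n(y)$ items $i\le L$ satisfy $X_{i,t}\le y<\theta_i^-$, and $n_{i,t}(y)=n(y)$ for each of them. Define

$$G_{i,t}(y)=\kappa_{n_{i,t}(y)+1}\,\mathbf 1\{\text{none of the }L-1\text{ highest-sampled items other than }i\text{ is young}\}.$$

Those $L-1$ items are always shown, so the indicator equals $1$ in a plain round. In such a round,

$$P_t\le\sum_{i\le L}\int_0^{\theta_i^-}G_{i,t}(y)\,\mathbf 1\{X_{i,t}\le y\}\,dy .$$

The variable $G_{i,t}(y)$ does not depend on $X_{i,t}$. Suppose that $G_{i,t}(y)>0$ and $X_{i,t}>y$. Then $i$ is among the first $n_{i,t}(y)+1\le L$ entries of $b_t$, and no other entry is young. Only $i$ can be promoted, so $h_{i,t}\ge G_{i,t}(y)$.

Lemma 3 therefore applies. Substituting $s=\theta_i-y$, and reading integrals over empty ranges as zero,

$$\mathbb E\sum_{t\le T\text{ plain}}P_t\le\sum_{i\le L}\int_{\delta_i}^{\theta_i}\frac{36\,\theta_i}{s^2}\log\frac3s\,ds\le\frac{36L\log(3T)}\varepsilon .$$

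*High samples.* Integrate Lemma 4 over $x=\theta_k+s$. Using $\theta_k/\delta_k\le1/\varepsilon$ and $\delta_k\ge1/T$,

$$\mathbb E\sum_{t\le T}Q_t\le\sum_k\int_{\delta_k}^1\Big(2+\frac{4(2\theta_k+s)\log T}{s^2}\Big)ds\le K\Big(2+\frac{8\log T}\varepsilon+4\log^2T\Big).$$

Adding all contributions and using $L\le K$,

$$\mathbb ER_T\le2\varepsilon r^*T+\frac{44K\log(3T)}\varepsilon+(4+r^*)K(1+\log^2T).$$

Optimizing over $\varepsilon$ gives the result, since $2\sqrt{88}<19$. ∎

## B. Discounted counts in place of averaged contexts

BC-MP-TS (Komiyama et al., 2015) runs Algorithm 1 with samples from

$$\mathrm{Beta}\big(S_{k,t}+1,\ \max\{H_{k,t}-S_{k,t},0\}+1\big).$$

It thus treats the total exposure as a number of unbiased tests. Lagrée et al. (2016) observed that it explores too little when qualities are high. We show that this failure persists asymptotically. The mechanism resembles the one found by Honda & Takemura (2014) for overconfident priors.

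**Theorem 5.** *Let $K=L+1$ and let Assumption 1 hold. Then BC-MP-TS satisfies*

$$\liminf_{T\to\infty}\frac{\log\mathbb ER_T}{\log T}\ge1-\gamma,\qquad\gamma=\frac{\log(1-\kappa_1\theta_L)}{\kappa_1\log(1-\theta_{L+1})}.$$

*If $\kappa_1<1$, then $\gamma\to0$ as $\theta_{L+1}\to1$.*

*Proof.* Fix $0<y<y'<\theta_{L+1}$. Let $\mathbb P'$ be the law of the process in which item $L$ is never clicked and the other items are unchanged.

For each $j\ne L$ and each position $l$, draw the i.i.d. sequence of clicks in advance. Let $\Gamma$ be the event that all running means of each such sequence are at least $\kappa_ly'$. A random walk with positive drift stays nonnegative with positive probability, so $\mathbb P'(\Gamma)>0$ by independence. For every $t$, the event $\Gamma$ implies

$$\Gamma_t=\{S_{j,t}\ge y'H_{j,t}\text{ for all }j\ne L\}\in\mathcal F_t.$$

On $\Gamma_t$, the sampling law of $j\ne L$ stochastically dominates $\mathrm{Beta}(y'H_{j,t}+1,(1-y')H_{j,t}+1)$. The density of this law is proportional to $e^{-H_{j,t}\mathrm{kl}(y',u)}$. Lemma 1 then gives

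$$\mathbb P'_t(X_{j,t}\le y)\le e^{-\lambda N_{j,t}},\qquad\lambda=\kappa_L\,\mathrm{kl}(y',y).$$

This probability is also at most $q=\max\{y,e^{-\lambda}\}<1$, because the sample is uniform when $N_{j,t}=0$. For item $L$ we have $\mathbb P'_t(X_{L,t}>y)=(1-y)^{H_{L,t}+1}\le1-y$.

Only the item with the smallest sample is omitted. So, on $\Gamma_t$, item $j\neq L$ is shown with conditional probability at least $(1-q)y$. Each value of $N_{j,t}$ occurs at no more than one display of $j$, and therefore

$$\mathbb E'\sum_{t\ge1}\mathbf 1_{\Gamma_t}\mathbf 1\{X_{j,t}\le y\}\le\frac1{(1-q)y}\sum_{n\ge0}e^{-\lambda n}<\infty .$$

Let $H^0=\log T/\log\frac1{1-y}$. The expected number of rounds $t\le T$ with $H_{L,t}\ge H^0$ and $X_{L,t}>y$ is at most $1$. Item $L$ is shown only if $X_{L,t}>y$ or some other sample is at most $y$. By Markov's inequality, there is a constant $C$, independent of $T$, such that the event

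$$F=\{S_{L,T+1}=0,\ H_{L,T+1}\le H^0+C\}$$

satisfies $\mathbb P'(F)\ge\mathbb P'(\Gamma)/2$.

Concavity of $h\mapsto\log(1-h\theta_L)$ gives $1-h\theta_L\ge(1-\kappa_1\theta_L)^{h/\kappa_1}$ for $0\le h\le\kappa_1$. Changing measure on the observed history,

$$\mathbb P(F)=\mathbb E'\Big[\mathbf 1_F\prod_{t\le T}(1-h_{L,t}\theta_L)\Big]\ge c\,T^{-\gamma(y)},\qquad\gamma(y)=\frac{\log(1-\kappa_1\theta_L)}{\kappa_1\log(1-y)},$$

where $c>0$ does not depend on $T$.

On $F$, item $L$ is omitted in $T-O(\log T)$ rounds, and each omission costs at least $\kappa_L(\theta_L-\theta_{L+1})$. Thus $\mathbb ER_T=\Omega(T^{1-\gamma(y)})$. Letting $y\uparrow\theta_{L+1}$ completes the proof. ∎
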